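# Greedy Sparsity-Constrained Optimization for Arbitrary Condition Numbers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient Support Pursuit (GraSP) was shown to approximate the $s$-sparse minimizer of a cost in $n$ variables under the Stable Hessian Property (SHP) of order $4s$ with constant $\mu\le\sqrt{3/2}$. We obtain the same error floor, up to a constant factor, for every finite $\mu$, without raising the order or the output sparsity. Our algorithm merges and prunes whole blocks of coordinates. It solves about $\binom ns^{c}$ restricted problems, where $c=\max\{0,1-2\sqrt\mu/(\sqrt\mu-1)^2\}$. This exponent needs only a bound on the angle between the gradient and the error, and we prove that it is exactly optimal under that weaker hypothesis. Under the SHP itself, the saving $1-c$ is optimal up to a constant factor.**

## I. Introduction

Many high-dimensional estimation problems ask for a sparse minimizer of a non-quadratic cost. Bahmani, Boufounos, and Raj [1] extended CoSaMP [2] to this setting. If the cost $f$ has the SHP of order $4s$ with constant $\mu\le\sqrt{3/2}$, and its restricted curvature exceeds $\epsilon$, the iterates of their GraSP algorithm obey

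$$\|\widehat{\mathbf x}^{(i)}-\mathbf x^\star\|\le2^{-i}\|\mathbf x^\star\|+\frac{4(2+\sqrt{3/2})}{\epsilon}\,\|(\nabla f(\mathbf x^\star))_{3s}\|.\tag{1}$$

They later relaxed the condition to $\mu\le(1+\sqrt3)/2$ [3].

More is known for the squared error. CoSaMP succeeds when the restricted isometry constant satisfies $\delta_{4s}<0.5102$ [4], which corresponds to $\mu<3.08$. Basis pursuit [5] and the LASSO [6] succeed up to their sharp threshold $\delta_{4s}<\sqrt3/2$, that is, $\mu<7+4\sqrt3$. Hard thresholding methods tolerate any condition number, but the output sparsity and the order of the hypothesis then grow with it [7, 8]. Such growth is conditionally unavoidable for polynomial-time algorithms that match the optimal cost [9].

With the order and sparsity fixed and $\mu$ large, the general fallback is to search all $\binom ns$ supports. There is evidence that this is necessary for arbitrary least-squares problems [10]. Consistent linear systems admit a meet-in-the-middle speedup [11], but it relies on linearity.

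This paper gives a guarantee of the form (1) for every $\mu$ and studies its price. Our algorithm, Tournament GraSP (T-GraSP), lets candidate pieces of the support compete within one restricted minimization. Its cost is polynomial up to the threshold known for $\ell_1$-minimization, and a fractional power of exhaustive search beyond it. We also identify a first-order consequence of the SHP, the Restricted Angle Property (RAP), that suffices for this power. Under the RAP we prove a matching lower bound for all randomized algorithms.

Section II fixes the notation and the cost model. Section III states the algorithm, the conditions, and the guarantees, which Section IV discusses. All proofs are in the appendix.

## II. Problem Formulation

*Notation:* Vectors are boldface, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. The vector $\mathbf v|_U$ agrees with $\mathbf v$ on $U$ and vanishes elsewhere. We write $\mathbf v_s$ for a best $s$-term approximation of $\mathbf v$, and $\mathbb R^U$ for the space of vectors supported on $U$. Throughout,
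$$k=r^2s\le n\quad\text{for an integer }r\ge2,$$
so the setting of [1] is $r=2$.

*Sparsity-constrained minimization:* We wish to approximate a minimizer $\mathbf x^\star$ of $f$ over the $s$-sparse vectors. Our accuracy bounds use only that $\mathbf x^\star$ is $s$-sparse.

*Cost model:* A *call* names either an arbitrary point or a set $U$ of at most $k$ indices. It reveals $f$ and the full gradient $\nabla f$ at that point, or on all of $\mathbb R^U$. Our lower bounds hold in this model. Our algorithm uses a call only to minimize $f$, possibly with an $\ell_1$ term, over $\mathbb R^U$, and to read $f$ and $\nabla f$ at the solution. As in [1], these problems are solved exactly. They are convex under the SHP.

## III. Tournament Gradient Support Pursuit (T-GraSP) Algorithm

*Algorithm Description:* Algorithm 1 has three integer parameters: a block size $j$, an increment $q$, and a completion size $p$, with $0\le j\le p\le s$.

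The procedure Search presumes that a set $Q$ lies in the optimal support, and keeps a pool of blocks that might extend it. A *selection* picks blocks from the pool one at a time, each sharing fewer than $q$ indices with every earlier pick. It stops when it has $r$ blocks or cannot continue. (The empty block can be picked repeatedly.) The selected blocks are merged, $f$ is minimized, and the block with the least energy is pruned.

Once $p$ indices are presumed, the procedure Complete finds the rest. Its constants $\eta$ and $L$ are given in Lemma 3 and are not needed if $p=s$.

We call every vector $\mathbf b$ computed by the algorithm an *iterate*. For each iterate, $f$ is also minimized over the positions of its $s$ largest entries. The output $\widehat{\mathbf x}$ is the one of least cost among these $s$-sparse minimizers. Ties are broken arbitrarily.

```
Algorithm 1: T-GraSP (start with Search(∅))

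Search(Q):
  m = min(j, p−|Q|);  pool = all m-subsets of Q^c
  while |Q|+m < p:                                      [a round]
    next = ∅
    while a selection yields r blocks B_1,…,B_r:
      merge:     T = Q ∪ B_1 ∪ … ∪ B_r
      minimize:  b = argmin of f over R^T
      identify:  Ω = the k−s−(r−1)m indices outside T
                     where |∇f(b)| is largest
      prune:     D_i = the indices of B_i in no other selected block
                 delete from pool the block B = B_i with least ‖b|D_i‖
      extend:    add B ∪ E to next, for all q-subsets E of (T∪Ω)\(Q∪B)
    for all q-subsets E of the union of the last selection:
      Search(Q ∪ E)
    pool = next;  m = m+q
  for all B in pool:  Complete(Q ∪ B)

Complete(Q):
  while |Q| ≤ s:
    b = argmin of f over R^Q;  if |Q| = s, return
    λ = ‖∇f(b)‖_∞
    repeat L times:                                     [a phase]
      λ = (1−η)λ;  W = Q ∪ supp(b)
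      loop:
        b = argmin of f(x) + λ‖x|Q^c‖_1 over R^W
        if |∇_i f(b)| ≤ λ for all i ∉ W, leave the loop
        add one violating index to W;  if |W| = k, return
    add to Q the index outside Q where |b| is largest
```

Several ingredients have precedents. Enumerating part of a support to trade time against assumptions appears in sparse PCA [12]. Using a maximal disjoint family as a hitting set is the argument of the sunflower lemma [13]. Complete combines the partial $\ell_1$ penalty of [14] with continuation as in [15].

*Sparse Reconstruction Conditions:* The first condition is that of [1], with its curvature bound included.

**Definition 1.** A $C^2$ function $f$ has the $(\mu,\epsilon)$-SHP if, for all $|U|\le k$ and $\mathbf x\in\mathbb R^U$, the eigenvalues of the $U\times U$ submatrix of $\nabla^2f(\mathbf x)$ lie in $[B(\mathbf x),\mu B(\mathbf x)]$ for some $B(\mathbf x)\ge\epsilon>0$.

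**Definition 2.** Let $0<\theta<\pi/2$ and $\rho\ge0$. A $C^1$ function $f$ has the $(\theta,\rho)$-RAP at $\mathbf x^\star$ if

$$\langle\nabla f(\mathbf x),\mathbf x-\mathbf x^\star\rangle>\cos\theta\,\|\nabla f(\mathbf x)|_U\|\,\|\mathbf x-\mathbf x^\star\|\tag{2}$$

whenever $|U|\le k$, $\mathbf x,\mathbf x^\star\in\mathbb R^U$, and $\|\mathbf x-\mathbf x^\star\|>\rho$.

*Remark.* The RAP requires neither second derivatives nor restricted convexity. It is a scale-free relative of the approximate invertibility condition of [16]. Define $\theta_\mu\in[0,\pi/2)$ by $\cos\theta_\mu=2\sqrt\mu/(\mu+1)$. By Proposition 1, the SHP implies the RAP for every $\theta>\theta_\mu$, with $\rho$ proportional to the error floor in (1).

*Performance Guarantees:* Put

$$c(\theta)=\frac{(1-r\cos\theta)_+}{1-\cos\theta},\qquad\Lambda(\theta)=e^{\pi\tan\theta},\qquad\nu=\|(\nabla f(\mathbf x^\star))_k\|.$$

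**Theorem 1.** *Let $f$ have the $(\mu,\epsilon)$-SHP for any $\mu\ge1$, and fix $\theta\in(\theta_\mu,\pi/2)$. With $j=\lceil c(\theta)s\rceil$, $q=1$, and $p=\min\{2j,s\}$, T-GraSP makes $O(k^3(nk)^j)$ calls and returns an $s$-sparse vector satisfying*

$$\|\widehat{\mathbf x}-\mathbf x^\star\|\le\left[1+\Lambda(\theta_\mu)\Big(1+\frac2{\sin\frac{\theta-\theta_\mu}2}\Big)\right]\frac\nu\epsilon .$$

*The implied constant depends only on $\mu$ and $\theta$.*

*Remark.* There is no transient term, so recovery is exact when $\nabla f(\mathbf x^\star)=\mathbf 0$. For $k=4s$ and $\mu<7+4\sqrt3$, the choice $\theta=\pi/3$ gives $j=0$ and $O(s^3)$ calls. If moreover $\mu\le\sqrt{3/2}$, the error is at most $9.8\|(\nabla f(\mathbf x^\star))_{3s}\|/\epsilon$, compared with the constant $12.9$ in (1).

**Theorem 2.** *Fix $r$ and $\theta$, and let $f$ have the $(\theta,\rho)$-RAP at $\mathbf x^\star$. With $p=s$ and suitable $j,q$, T-GraSP achieves $\|\widehat{\mathbf x}-\mathbf x^\star\|\le2\Lambda(\theta)\rho$. The number of calls is*

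*(a) $O(n^{\lceil c(\theta)s\rceil})$ for each fixed $s$;*

*(b) at most $\binom ns^{c(\theta)+o(1)}$ as $s\to\infty$ and $n/s\to\infty$.*

**Theorem 3.** *Consider a randomized algorithm that makes at most $N$ calls and returns $\mathbf x^\star$ with probability at least $1/2$ for every cost in a class. In each of the following cases, provided $j\ge1$,*
$$N+1\ge2^{-s-1}(n/k)^j.$$

*(a) The class consists of the $C^2$ costs with the $(\theta,0)$-RAP, and $j=\lceil c(\theta)s\rceil$.*

*(b) The class consists of the costs with the $(\mu,1)$-SHP and $\nabla f(\mathbf x^\star)=\mathbf 0$, and $j=\lceil\underline c\,s\rceil$, where*

$$\underline c=1-\frac{3+2\sqrt{(r^2-1)\mu+2}}{\mu}.$$

*Remark.* Under the RAP the complexity is therefore $\Theta(n^{\lceil c(\theta)s\rceil})$ for every fixed $s$, and $\binom ns^{c(\theta)+o(1)}$ as $s,n/s\to\infty$. Under the SHP, the optimal exponent of $\binom ns$ lies between $\underline c$ and

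$$c(\theta_\mu)=\Big(1-\frac{2(r-1)\sqrt\mu}{(\sqrt\mu-1)^2}\Big)_+ .$$

For $k=4s$ the rounded values are as follows.

| $\mu$ | $\le 13.92$ | $16$ | $25$ | $100$ | $10^4$ |
|---|---|---|---|---|---|
| upper exponent | 0 | 0.111 | 0.375 | 0.753 | 0.980 |
| lower exponent | 0 | 0 | 0.178 | 0.622 | 0.965 |

## IV. Discussion

For every finite SHP constant, the error floor of [1] can be reached, up to a constant factor, with a fractional power of exhaustive search. Competition between blocks is what produces the exponent. Enumerating sets large enough for Complete would save only $\Theta(1/\mu)$ in the exponent, whereas T-GraSP saves the optimal order $\Theta(1/\sqrt\mu)$.

We have counted calls. The remaining work is polynomial in $n$ and the number of calls. For fixed $k$ and $q=1$ it can be reduced to $O(n)$ operations and table lookups per call. To do so, store the number of pool members containing each set, and build each selected block index by index using inclusion–exclusion.

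Two questions remain open. First, the exponent under the SHP is not determined exactly: as $\mu\to\infty$, the savings in our two bounds differ by the factor $\sqrt{(r+1)/(r-1)}\le\sqrt3$. Second, our hard instances need not be convex away from sparse vectors. Faster methods may exist for globally convex costs, and they do exist for consistent linear systems with large $\mu$ [11].

## Appendix

Fix a set $S\supseteq\operatorname{supp}(\mathbf x^\star)$ with $|S|=s$. When the $(\theta,\rho)$-RAP holds, an iterate is called *good* if it lies within $\rho$ of $\mathbf x^\star$. Three propositions describe the geometry of $f$. Lemmas 1–3 show that some iterate is good, and Lemma 4 prepares the lower bounds. Propositions 2 and 3 are explicit forms of roundness and quasisymmetry properties known from [17, 18].

**Proposition 1.** *Let $f$ have the $(\mu,\epsilon)$-SHP. For $|U|\le k$ and $\mathbf x,\mathbf y\in\mathbb R^U$, the vector $\mathbf w=(\nabla f(\mathbf x)-\nabla f(\mathbf y))|_U$ satisfies*

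$$\|\mathbf w\|\ge\epsilon\|\mathbf x-\mathbf y\|,\qquad\langle\mathbf w,\mathbf x-\mathbf y\rangle\ge\cos\theta_\mu\|\mathbf w\|\|\mathbf x-\mathbf y\|.\tag{3}$$

*Hence $f$ has the $(\theta_\mu+\Delta,\ \nu/(\epsilon\sin\Delta))$-RAP for $0<\Delta<\pi/2-\theta_\mu$.*

*Proof:* Let $\mathbf v=\mathbf x-\mathbf y$. Then $\mathbf w=\mathbf M\mathbf v$, where $\mathbf M$ is the average of the restricted Hessian along the segment. Its spectrum lies in $[\beta,\mu\beta]$ for some $\beta\ge\epsilon$, which gives the first inequality. Since $(\mathbf M-\beta\mathbf I)(\mu\beta\mathbf I-\mathbf M)\succeq0$,

$$(1+\mu)\beta\langle\mathbf w,\mathbf v\rangle\ge\|\mathbf w\|^2+\mu\beta^2\|\mathbf v\|^2\ge2\sqrt\mu\,\beta\|\mathbf w\|\|\mathbf v\|.$$

This is the second, which is Kantorovich's inequality.

Now take $\mathbf y=\mathbf x^\star$ and $\|\mathbf v\|>\nu/(\epsilon\sin\Delta)$. Then

$$\|\nabla f(\mathbf x)|_U-\mathbf w\|\le\nu<\|\mathbf w\|\sin\Delta.\tag{4}$$

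So $\nabla f(\mathbf x)|_U$ is nonzero and makes an angle less than $\Delta$ with $\mathbf w$. ∎

For nonzero vectors $\mathbf e,\mathbf e'$, the *spiral* from $\mathbf e$ to $\mathbf e'$ is the curve $\mathbf e(t)$, $0\le t\le1$, of norm $\|\mathbf e\|^{1-t}\|\mathbf e'\|^t$ whose direction follows a shortest great-circle arc at constant speed. Write $\mathbf e\preceq_\theta\mathbf e'$ if

$$\log(\|\mathbf e'\|/\|\mathbf e\|)\ge\angle(\mathbf e,\mathbf e')\tan\theta.$$

This relation is transitive. When it holds, the tangent of the spiral is within $\pi/2-\theta$ of the radial direction. A function whose gradient is within $\theta$ of the radial direction along the spiral is then nondecreasing on it.

**Proposition 2.** *Let $F$ be $C^1$ on a Euclidean space of dimension at least two. Suppose that $\nabla F(\mathbf x)$ is nonzero and within angle $\theta<\pi/2$ of $\mathbf x-\mathbf u$ whenever $\|\mathbf x-\mathbf u\|>\rho$. If $\|\mathbf y-\mathbf u\|\ge\rho$ and $\|\mathbf x-\mathbf u\|>\Lambda(\theta)\|\mathbf y-\mathbf u\|$, then $F(\mathbf x)>F(\mathbf y)$.*

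*Proof:* Move from $\mathbf y$ radially outward to distance $\|\mathbf x-\mathbf u\|/\Lambda(\theta)$ from $\mathbf u$. This strictly increases $F$. Then follow a spiral centered at $\mathbf u$ to $\mathbf x$. ∎

In particular, under the RAP, $f$ has bounded sublevel sets on $\mathbb R^T$ when $|T|\le k-s$. The sets merged by Search have $|T|\le rs\le k-s$, so its minimizers exist.

**Proposition 3.** *Let $f$ have the $(\mu,\epsilon)$-SHP, let $U\supseteq S$ have size $k$, and put $\Lambda=\Lambda(\theta_\mu)$. On $\mathbb R^U$ define*
$$F(\mathbf x)=f(\mathbf x)-f(\mathbf x^\star)-\langle\nabla f(\mathbf x^\star),\mathbf x-\mathbf x^\star\rangle.$$
*If $a=\|\mathbf x-\mathbf x^\star\|>0$ and $R=\max\{a,\|\mathbf y-\mathbf x^\star\|\}$, then*

$$\|\nabla F(\mathbf y)\|\le(2\Lambda^2)^{1+\mu}(R/a)^\mu\|\nabla F(\mathbf x)\|.$$

*Proof:* Fix a plane in $\mathbb R^U$ through $\mathbf x^\star$, and let $M(t)$ be the mean of $F$ on the circle of radius $t$ about $\mathbf x^\star$ in this plane. The radial and tangential second derivatives of $F$ have means $M''$ and $M'/t$, so the SHP gives $M''\le\mu M'/t$. Integrating $(tM')'\le(1+\mu)M'$ yields $tM'\le(1+\mu)M$. Thus $M(t)/t^{1+\mu}$ is nonincreasing.

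By (3), Proposition 2, and continuity, the value of $F$ at any point at distance $t$ from $\mathbf x^\star$ lies between $M(t/\Lambda)$ and $M(\Lambda t)$. Since $F$ is convex and nonnegative,

$$a\|\nabla F(\mathbf x)\|\ge F(\mathbf x)\ge M(a/\Lambda),\qquad R\|\nabla F(\mathbf y)\|\le\max_{\|\mathbf v\|=R}F(\mathbf y+\mathbf v)\le M(2\Lambda R).$$

Finally, $M(2\Lambda R)\le(2\Lambda^2R/a)^{1+\mu}M(a/\Lambda)$. ∎

Put $A=(1-1/r)\big(j-(r-1)(q-1)\big)$. Call $(j,q)$ *admissible* if either $q=1$ or $A>0$, and

$$\cos\theta\ge\frac{s-j}{\sqrt{(k-rj)(s-j+A)}}+2\sqrt{\frac{q-1}A},\tag{5}$$

where the last term is zero for $q=1$. For $q=1$ the right side equals $(s-j)/(rs-j)$, so (5) is equivalent to $j\ge c(\theta)s$.

Given $Q\subseteq S$, call a block $B\subseteq S\setminus Q$ *genuine* if it contains $j$ indices $i$ with $|x_i^\star|\ge\|\mathbf x^\star|_{S\setminus(Q\cup B)}\|_\infty$. A genuine block remains genuine when indices of $S\setminus Q$ are added to it.

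**Lemma 1.** *Assume the $(\theta,\rho)$-RAP, admissible $(j,q)$, and $Q\subseteq S$. Suppose that a merge in Search$(Q)$ prunes a genuine block $B$ and that its iterate $\mathbf b$ is not good. Then $(T\cup\Omega)\setminus(Q\cup B)$ contains at least $q$ indices of $S$.*

*Proof:* Let $R=S\setminus(Q\cup B)$, and split it into $E=R\cap(T\cup\Omega)$ and $M=R\setminus E$. Suppose that $|E|\le q-1$. Write

$$\ell=|R|,\quad\omega=|\Omega|,\quad h=\|\mathbf x^\star|_R\|_\infty,\quad\mathbf z=\nabla f(\mathbf b),\quad\mathbf e=\mathbf b-\mathbf x^\star.$$

The set $U=T\cup\Omega\cup S$ has at most $|Q|+rm+\omega+\ell=k$ elements. Since $\mathbf z|_T=\mathbf 0$, we have $\langle\mathbf z,\mathbf e\rangle=-\langle\mathbf z,\mathbf x^\star|_R\rangle$. Thus (2) forces $h>0$.

We first bound $\|\mathbf e\|$ from above. The entries of $\mathbf z$ on $M$ are no larger in magnitude than those on $\Omega$, so $\|\mathbf z|_M\|^2\le\frac{\ell}{\ell+\omega}\|\mathbf z|_U\|^2$. Also $\ell\le s-m$ and $m\ge j$, whence

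$$1+\frac\omega\ell\ge r+\frac{k-rs}{s-m}\ge\frac{k-rj}{s-j}.$$

As $\|\mathbf x^\star|_E\|\le h\sqrt{q-1}$, inequality (2) gives

$$\cos\theta\,\|\mathbf e\|<\sqrt{\frac{s-j}{k-rj}}\,\|\mathbf x^\star|_M\|+h\sqrt{q-1}.\tag{6}$$

We next bound $\|\mathbf e\|$ from below. Let $B=B_i$, $a=\|\mathbf b|_{D_i}\|$, and $H=\|\mathbf x^\star|_{D_i}\|$. The block $B$ is genuine and $|B\setminus D_i|\le(r-1)(q-1)$, so $(1-1/r)H^2\ge Ah^2$.

The vector $\mathbf e+\mathbf x^\star|_E$ equals $\mathbf b-\mathbf x^\star$ on $D_i$ and $-\mathbf x^\star$ on $M$. On each of the other $r-1$ sets $D_l$ it equals $\mathbf b$, and there its norm is at least $a$ by the pruning rule. These sets are disjoint, and $(r-1)a^2+(H-a)^2\ge(1-1/r)H^2$. Hence

$$\|\mathbf e\|\ge Y-h\sqrt{q-1},\qquad Y=\sqrt{Ah^2+\|\mathbf x^\star|_M\|^2}>0.$$

Insert this in (6) and divide by $Y$. Since $\|\mathbf x^\star|_M\|^2\le(s-j)h^2$, we have $\|\mathbf x^\star|_M\|/Y\le\sqrt{(s-j)/(s-j+A)}$. If $q>1$, we also have $h/Y\le1/\sqrt A$. The resulting inequality contradicts (5). ∎

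**Lemma 2** (Search Invariant)**.** *Assume the $(\theta,\rho)$-RAP and admissible $(j,q)$. Then either some iterate is good, or Complete is run on a subset of $S$ of size at least $p$. The total number of merges and runs of Complete is at most*

$$6\,d!\binom kq^d\binom nj,\qquad d=\lceil(p-j)/q\rceil.\tag{7}$$

*Proof:* Suppose no iterate is good. We show by downward induction on $|Q|$ that Search$(Q)$ leads to such a run whenever $Q\subseteq S$. Admissibility gives $q\le\max\{j,1\}$, so every recursive call has $|Q|\le p$.

If $|Q|+j\ge p$, all extensions of $Q$ to size $p$ are completed, and the claim holds. Otherwise the initial pool contains a genuine block, namely the positions of the $j$ largest entries of $\mathbf x^\star$ in $S\setminus Q$.

Consider a round that begins with a genuine block $B$. If $B$ is pruned, Lemma 1 puts a genuine block in the next pool. If $B$ survives, it could not be appended to the last selection, so it shares at least $q$ indices with a selected block. Then Search$(Q\cup E)$ is run for some $E\subseteq S\setminus Q$, and the induction hypothesis applies. If the second case never occurs, the final pool contains a genuine block, which is passed to Complete.

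For the count, let $\Gamma=\binom kq\ge2$. Search$(Q)$ has $i=\lceil(p-j-|Q|)_+/q\rceil$ rounds. Its first pool has at most $\binom nj$ members, and each round multiplies the pool size by at most $\Gamma$. Each member accounts for at most one merge or completion. There are at most $i\Gamma$ recursive calls, each with $i-1$ rounds. The totals therefore satisfy

$$N_i\le2\Gamma^i\binom nj+i\Gamma N_{i-1}.$$

Dividing by $i!\,\Gamma^i$ and summing gives (7). ∎

**Lemma 3.** *Let $f$ have the $(\mu,\epsilon)$-SHP, and let $\theta_\mu<\theta<\pi/2$. Set*

$$\Delta=\frac{\theta-\theta_\mu}2,\quad\theta_1=\theta-\Delta,\quad\rho=\frac\nu{\epsilon\sin\Delta},\quad1-2\zeta=\frac{\cos\theta}{\cos\theta_1},\quad\eta=\frac{\zeta\cos\theta_\mu}{\sqrt k}.$$

*Let $L$ be the least integer with*

$$8\sqrt k\,\big(2\Lambda(\theta_\mu)^2\big)^{1+\mu}\big(2\sqrt s/\cos\theta\big)^\mu(1-\eta)^L<1.\tag{8}$$

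*Every run of Complete makes $O(k^3)$ calls. If $Q\subseteq S$ and $(s-|Q|)/(k-|Q|)\le\cos^2\theta$, then Complete$(Q)$ produces a good iterate.*

*Proof:* There are at most $sL$ phases, each with $O(k)$ calls, and $L=O(\sqrt k\log k)$. This proves the first claim.

By Proposition 1, the $(\theta_1,\rho)$-RAP holds. Suppose no iterate is good, and consider a pass through the outer loop with $Q\subseteq S$. Let $\mathbf b^0$ be its first iterate, $\lambda_0=\|\nabla f(\mathbf b^0)\|_\infty$, and $h=\|\mathbf x^\star|_{Q^c}\|_\infty$. Since $\nabla f(\mathbf b^0)|_Q=\mathbf 0$, inequality (2) gives $h>0$, $\lambda_0>0$, and

$$\|\mathbf b^0-\mathbf x^\star\|\le h\sqrt s/\cos\theta.\tag{9}$$

In particular $Q\ne S$. We show that the pass adds an index of $S$ to $Q$. The hypothesis on $Q$ then persists, and repeating the argument leads to $Q=S$, a contradiction.

*The working set satisfies $|W\cup S|<k$.* Let $\mathbf x$ and $\lambda$ be the iterate and the level just before a phase, and let $\mathbf z=\nabla f(\mathbf x)$. By the initialization or the previous exit test, $-\mathbf z/\lambda$ is a subgradient of $\|\cdot|_{Q^c}\|_1$ at $\mathbf x$.

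Suppose that $U=W\cup S$ first reaches size $k$ during this phase. For each iterate $\mathbf b$ computed so far in the phase, optimality and monotonicity of subgradients give

$$\langle\nabla f(\mathbf b)-\mathbf z,\mathbf b-\mathbf x\rangle\le-\eta\langle\mathbf z,\mathbf b-\mathbf x\rangle\le\eta\lambda\sqrt k\,\|\mathbf b-\mathbf x\|.$$

By (3), $\|(\nabla f(\mathbf b)-\mathbf z)|_U\|\le\zeta\lambda$. Every $i\in U\setminus S$ either lies in $\operatorname{supp}(\mathbf x)$ or was added as a violator. In both cases $|z_i|\ge(1-\eta-\zeta)\lambda\ge(1-2\zeta)\lambda$. With $\ell=s-|Q|$, it follows that

$$\frac{\|\mathbf z|_{S\setminus Q}\|^2}{\|\mathbf z|_U\|^2}\le\frac\ell{\ell+(1-2\zeta)^2(k-s)}\le\frac{\cos^2\theta}{(1-2\zeta)^2}=\cos^2\theta_1.$$

On the other hand, $\mathbf z|_Q=\mathbf 0$ and $z_ix_i\le0$ outside $S$. So $\langle\mathbf z,\mathbf x-\mathbf x^\star\rangle\le\|\mathbf z|_{S\setminus Q}\|\|\mathbf x-\mathbf x^\star\|$, which contradicts the RAP. Thus all $L$ phases are carried out.

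*The added index lies in $S$.* Let $\mathbf b$ be the last iterate of the pass. Choose a $k$-set $U$ containing $S$, $\operatorname{supp}(\mathbf b)$, and the position of a largest entry of $\nabla f(\mathbf b^0)$. Define $F$ as in Proposition 3. Since $\sin\Delta<3/4$, inequality (4) yields

$$\|\nabla F(\mathbf b^0)\|\ge\lambda_0/2,\qquad\|\nabla F(\mathbf b)\|\le4\sqrt k(1-\eta)^L\lambda_0.$$

If $\|\mathbf b-\mathbf x^\star\|\ge h/2$, then Proposition 3 and (9) contradict (8). Hence $\|\mathbf b-\mathbf x^\star\|<h/2$. Some entry of $\mathbf b$ outside $Q$ therefore exceeds $h/2$ in magnitude, and no entry outside $S$ does. ∎

The lower bounds hide a random set behind a symmetric function, a device familiar from value-oracle bounds such as [19].

**Lemma 4.** *Let $1\le\ell\le s$ and $\zeta>0$, and let $\phi\in C^2(\mathbb R)$ satisfy $\phi(0)=0$. Let $F\in C^2(\mathbb R^{s+K})$ be symmetric in its last $K$ variables. Suppose that $F(\mathbf y)=\sum_i\phi(y_i)$ on*

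$$Z(\zeta)=\{\mathbf y:\text{ at least }\ell\text{ of }y_1,\dots,y_s\text{ are at most }\zeta\}.$$

*Then there are $C^2$ functions $f_S$ on $\mathbb R^n$, indexed by the $s$-sets $S$, with the following properties.*

*(i) If $\mathbf x$ is $k$-sparse with at most $K$ nonzero entries outside $S$, then $f_S(\mathbf x)=F(\mathbf y(\mathbf x))$. Here $\mathbf y(\mathbf x)$ lists the entries on $S$, then the other nonzero entries, then zeros.*

*(ii) If $\mathbf x$ has at least $\ell$ zeros in $S$, then $f_S(\mathbf x)=f_0(\mathbf x):=\sum_i\phi(x_i)$.*

*(iii) Identifying every $S$ with probability at least $1/2$ from $N$ calls to $f_S$ requires $N+1\ge2^{-s-1}(n/k)^{s-\ell+1}$.*

*Proof:* Let $D(\mathbf x)=F(\mathbf y(\mathbf x))-f_0(\mathbf x)$ on the subspaces $\mathbb R^V$ with $|V\setminus S|\le K$. By symmetry, $D$ is well defined and $C^2$ on each of them. By Möbius inversion,

$$\widetilde D(\mathbf x)=\sum_{V:\,|V\setminus S|\le K}\ \sum_{V'\subseteq V}(-1)^{|V\setminus V'|}D(\mathbf x|_{V'})$$

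is a $C^2$ extension of $D$ to $\mathbb R^n$. Every term vanishes if at least $\ell$ entries of $\mathbf x$ on $S$ have magnitude below $\zeta$.

Choose a smooth $\kappa:\mathbb R\to[0,1]$ with $\kappa(0)=0$ and $\kappa(t)=1$ for $|t|\ge\zeta$. Choose a smooth $\chi$ equal to $1$ on $(-\infty,k+1/3]$ and to $0$ on $[k+2/3,\infty)$. Then

$$f_S(\mathbf x)=f_0(\mathbf x)+\chi\Big(\sum_i\kappa(x_i)\Big)\widetilde D(\mathbf x)$$

satisfies (i) and (ii).

Let $j=s-\ell+1$ and $V(\mathbf x)=\{i:|x_i|\ge\zeta\}$. The functions $f_S$ and $f_0$ agree near $\mathbf x$ unless $|V(\mathbf x)|\le k$ and $|V(\mathbf x)\cap S|\ge j$. Each call therefore determines a set $V$ of size at most $k$ such that it is answered as for $f_0$ unless $|V\cap S|\ge j$. For fixed $V$ and uniformly random $S$, this event has probability at most $\binom sj(k/n)^j$.

Fix the algorithm's random choices and run it on $f_0$ for at most $N$ calls. A union bound over these calls and the output set bounds its success probability by $(N+1)2^s(k/n)^j$. Averaging over the random choices proves (iii). ∎

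*Proof of Theorem 1:* Use the constants of Lemma 3. The $(\theta,\rho)$-RAP holds, and $(j,1)$ is admissible. We claim that $(s-p)/(k-p)\le\cos^2\theta$. This is trivial if $p=s$. If $p=2j$, it follows from $\cos\theta\ge(s-j)/(rs-j)$ and

$$(s-j)^2(k-2j)-(s-2j)(rs-j)^2=2(r-1)sj(s-2j)+(r^2-1)sj^2\ge0.$$

Lemmas 2 and 3 now give a good iterate $\mathbf b$. Since $d\le j$, the quantity (7) is at most $6(nk)^j$, which gives the number of calls.

We have $\|\mathbf b_s-\mathbf x^\star\|\le2\|\mathbf b-\mathbf x^\star\|\le2\rho$ and $f(\widehat{\mathbf x})\le f(\mathbf b_s)$. Take a $k$-set $U$ containing the supports of $\widehat{\mathbf x}$, $\mathbf b_s$, and $\mathbf x^\star$, and let $\mathbf u$ minimize $f$ on $\mathbb R^U$. By (3), $\|\mathbf u-\mathbf x^\star\|\le\nu/\epsilon$. Also by (3), Proposition 2 applies with center $\mathbf u$, angle $\theta_\mu$, and radius zero. Therefore

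$$\|\widehat{\mathbf x}-\mathbf u\|\le\Lambda(\theta_\mu)\|\mathbf b_s-\mathbf u\|\le\Lambda(\theta_\mu)(2\rho+\nu/\epsilon).$$

The triangle inequality completes the proof. ∎

*Proof of Theorem 2:* A minimizer over $\mathbb R^S$ makes the left side of (2) vanish, so it is good. Thus Lemma 2 with $p=s$ gives a good iterate $\mathbf b$ for any admissible $(j,q)$.

The coordinate subspace of its $s$ largest entries contains $\mathbf b_s$, which is within $2\rho$ of $\mathbf x^\star$. It therefore contains a point $\mathbf y$ at distance exactly $2\rho$ from $\mathbf x^\star$, and $f(\widehat{\mathbf x})\le f(\mathbf y)$. Proposition 2, applied on a $k$-set containing the supports of $\widehat{\mathbf x}$, $\mathbf y$, and $\mathbf x^\star$, gives the error bound.

Each merge or completion now costs $O(1)$ calls. For (a), take $q=1$ and $j=\lceil c(\theta)s\rceil$ in (7).

For (b), fix $c'\in(c(\theta),1)$, and take $j=\lceil c's\rceil$ and $q=\lceil\tau s\rceil$. As $s\to\infty$ and then $\tau\to0$, the right side of (5) tends to $(1-c')/(r-c')<\cos\theta$. So a small fixed $\tau$ is admissible for all large $s$. Then $d\le\lceil1/\tau\rceil$, and (7) is at most $2^{O(s)}(n/s)^{c's+1}$. Since $\binom ns\ge(n/s)^s$ and $c'$ is arbitrary, (b) follows. ∎

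*Proof of Theorem 3:* Put $\ell=s-j+1$. In each case we construct a function $F$ for Lemma 4. The resulting $f_S$ has a unique $s$-sparse minimizer, whose support is $S$, so Lemma 4(iii) gives the bound.

*(a)* Let $K=k-s$, $\mathbf y^\star=(\mathbf 1_s,\mathbf 0_K)$, and $\mathbf e=\mathbf y-\mathbf y^\star$. By Lemma 4(i), it suffices to make $\nabla F(\mathbf y)$ nonzero and at angle less than $\theta$ from $\mathbf e$ for all $\mathbf e\ne\mathbf 0$.

*Step 1: the symmetric function.* The inequality $j-1<c(\theta)s$ reads $rs\cos\theta<\ell+(s-\ell)\cos\theta$. Choose $0<\alpha<\beta<\theta$ so that it still holds with $\alpha$ in place of $\theta$. Put $\sigma=\cos\alpha$, $\delta=\sin\alpha$, and $\gamma=\sigma/r$. Define

$$\phi'(t)=t-\sqrt{\gamma^2+\delta^2t^2},\qquad\phi(0)=0,\qquad F_0(\mathbf y)=\sum_i\phi(y_i).$$

The function $F_0$ is coercive because $\phi''\ge1-\delta$. Expanding squares gives

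$$\|\nabla F_0(\mathbf y)-\mathbf e\|^2-\delta^2\|\mathbf e\|^2=2\sigma^2s+2\sum_{i\le s}\Big(\delta^2y_i-\sqrt{\gamma^2+\delta^2y_i^2}\Big).$$

Each summand is at most $-\sigma\gamma$ by Cauchy–Schwarz, and at most $2\zeta-\gamma$ if $y_i\le2\zeta$. The right side is thus at most $2\sigma^2s$ everywhere. On $Z(2\zeta)$ it is at most

$$2\gamma\big(\sigma rs-\ell-\sigma(s-\ell)\big)+4\ell\zeta,$$

which is negative for a small $\zeta\in(0,1/4)$. Hence there is $R_0$ such that

$$\|\nabla F_0(\mathbf y)-\mathbf e\|\le\|\mathbf e\|\sin\beta\quad\text{if }\mathbf y\in Z(2\zeta)\text{ or }\|\mathbf e\|\ge R_0.\tag{10}$$

At these points $\nabla F_0$ is nonzero and within angle $\beta$ of $\mathbf e$.

*Step 2: monotonicity.* Take $R>R_0$ so large that the values of $F_0$ on $\{\|\mathbf e\|\ge R\}$ exceed those on $\{\|\mathbf e\|\le R_0\}$. Let $X=Z(2\zeta)\cup\{\|\mathbf e\|\ge R\}$. We claim that $F_0(\mathbf y)\le F_0(\mathbf y')$ whenever $\mathbf y,\mathbf y'\in X$ and $\mathbf e\preceq_\beta\mathbf e'$.

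If $\|\mathbf e\|\ge R_0$, then (10) holds along the spiral. If $\|\mathbf e\|<R_0$ and $\|\mathbf e'\|\ge R$, the claim follows from the choice of $R$.

In the remaining case both points lie in $Z(2\zeta)$. Sort the first $s$ entries of each in increasing order. This preserves $F_0$, $\|\mathbf e\|$, and $\|\mathbf e'\|$. By the rearrangement inequality, it does not increase $\vartheta=\angle(\mathbf e,\mathbf e')$. The first $\ell$ entries of both $\mathbf e$ and $\mathbf e'$ are now at most $2\zeta-1<0$, so $\vartheta<\pi$. If $\vartheta>0$, the spiral is $\mathbf e(t)=a\mathbf e+a'\mathbf e'$, where

$$a=\frac{\|\mathbf e(t)\|\sin((1-t)\vartheta)}{\|\mathbf e\|\sin\vartheta}\ge(1-t)\frac{\|\mathbf e(t)\|}{\|\mathbf e\|},\qquad a'=\frac{\|\mathbf e(t)\|\sin(t\vartheta)}{\|\mathbf e'\|\sin\vartheta}\ge t\frac{\|\mathbf e(t)\|}{\|\mathbf e'\|}.$$

The weighted AM–GM inequality gives $a+a'\ge1$, so $\mathbf y^\star+\mathbf e(t)$ stays in $Z(2\zeta)$. The same is clear if $\vartheta=0$. The claim now follows from (10).

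*Step 3: extension.* For $\mathbf e\ne\mathbf 0$ let

$$G(\mathbf y)=\min\{F_0(\mathbf y'):\mathbf y'\in X,\ \mathbf e\preceq_\beta\mathbf e'\}.$$

This function is locally bounded. It is lower semicontinuous because $X$ is closed and $F_0$ is coercive. It is nondecreasing for $\preceq_\beta$, symmetric in the last $K$ variables, and equal to $F_0$ on $X$ by Step 2. Since $X$ is bounded away from $\mathbf y^\star$, the function $G$ is constant near $\mathbf y^\star$, and we give it that value at $\mathbf y^\star$.

Let $G_\tau$ be the convolution of $G$ with a radial mollifier of radius $\tau$. The function $G$ is nondecreasing along any segment whose direction stays within $\pi/2-\beta$ of the radial direction. Recall that $\beta<\theta$ and that $G$ is constant near $\mathbf y^\star$. For small $\tau$ we therefore have $\langle\nabla G_\tau(\mathbf y),\mathbf v\rangle\ge0$ for all $\mathbf y\ne\mathbf y^\star$ and all $\mathbf v$ within $\pi/2-\theta$ of $\mathbf e$. Thus $\nabla G_\tau$ is zero or within angle $\theta$ of $\mathbf e$. It follows that $G_\tau+\tau\|\mathbf e\|^2$ has the required strict angle property.

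Take a smooth cutoff $\chi$ that is symmetric in the last $K$ variables, equals $1$ on $Z(\zeta)\cup\{\|\mathbf e\|\ge R+1\}$, and is supported in the interior of $X$. Set

$$F=\chi F_0+(1-\chi)\big(G_\tau+\tau\|\mathbf e\|^2\big).$$

The set $\operatorname{supp}\chi\cap\operatorname{supp}(1-\chi)$ is compact and interior to $X$. On it $\nabla F\to\nabla F_0$ uniformly as $\tau\to0$, so (10) gives the angle property there for small $\tau$. Elsewhere $F$ locally equals either $F_0$, at points of $X$, or $G_\tau+\tau\|\mathbf e\|^2$. This proves (a).

*(b)* Let $K=k-s+\ell$, $u=\mu\ell/s$, and $a=(u-1)/2$. From $\ell>(1-\underline c)s$ we get $u>3+2\sqrt{(r^2-1)\mu+2}$, and so $(u-1)^2>4\mu K/s$. Consequently

$$a\ell-K-\frac{as(1+a)}\mu=\frac{a^2s}\mu-K>0,\qquad0<\frac{1+a}\mu<1.\tag{11}$$

Let $P$ be the convolution of $t\mapsto\min\{1,(1+2\zeta-t)_+\}$ with an even mollifier of radius $\zeta$. Then $0\le P\le1$ and $-1\le P'\le0$. Moreover, $P(t)=1$ for $t\le\zeta$, $P(t)=0$ for $t\ge w^\star:=1+3\zeta$, and $P(t)=1+2\zeta-t$ on $[3\zeta,1+\zeta]$. Set

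$$P^\star=\frac{1+2\zeta+aw^\star}\mu,\qquad\xi=(\mu-1)P^\star,\qquad v^\star=a\ell-K-asP^\star.$$

By (11), for small $\zeta$ we have $v^\star>0$ and $\zeta\le P^\star\le1-\zeta$. The latter gives $P(\xi-aw^\star)=P^\star$.

Let $\psi(t)=-\int_0^tP$, and define

$$G(\mathbf y,w)=\sum_{i\le s}\psi(y_i-aw)+\sum_{i>s}\psi(y_i+w)-(a\ell-K)w,$$

$$\Phi(\mathbf y)=\min_{w\ge0}\Big\{G(\mathbf y,w)+\frac{2v^\star w^{3/2}}{3\sqrt{w^\star}}\Big\},\qquad F(\mathbf y)=\tfrac12\|\mathbf y\|^2+(\mu-1)\Phi(\mathbf y).$$

*Smoothness and curvature.* The minimizer is $w(\mathbf y)=w^\star(v_+/v^\star)^2$, where $v$ solves

$$v+\partial_wG\big(\mathbf y,w^\star(v_+/v^\star)^2\big)=0.$$

The left side is $C^1$, with derivative at least $1$ in $v$. So $w(\mathbf y)$ is $C^1$, and hence so is $\nabla\Phi(\mathbf y)=\nabla_{\mathbf y}G(\mathbf y,w(\mathbf y))$. The function $\Phi$ is convex, being a partial minimum of a jointly convex function. The function $\Phi-\frac12\|\cdot\|^2$ is concave, being a minimum of concave functions. Therefore $\mathbf I\preceq\nabla^2F\preceq\mu\mathbf I$.

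*Agreement on $Z(\zeta)$.* We have

$$\partial_wG(\mathbf y,w)=a\sum_{i\le s}P(y_i-aw)-\sum_{i>s}P(y_i+w)-a\ell+K.$$

For $\mathbf y\in Z(\zeta)$ this is nonnegative at $w=0$. Thus $w(\mathbf y)=0$ and $F(\mathbf y)=\sum_i\phi(y_i)$, where $\phi(t)=t^2/2+(\mu-1)\psi(t)$.

*The critical point.* At $\mathbf y^\star=(\xi\mathbf 1_s,\mathbf 0_K)$ we have $\partial_wG(\mathbf y^\star,w^\star)=-v^\star$, so $w(\mathbf y^\star)=w^\star$. The first $s$ entries of $\nabla F(\mathbf y^\star)$ equal $\xi-(\mu-1)P^\star=0$. The others equal $-(\mu-1)P(w^\star)=0$.

Finally, let $|U|\le k$. If $|U\setminus S|\le K$, then Lemma 4(i) applies on $\mathbb R^U$. Otherwise $|U\cap S|<s-\ell$, and Lemma 4(ii) applies, with $1\le\phi''\le\mu$. In both cases the restricted Hessian of $f_S$ has spectrum in $[1,\mu]$. The gradient of $f_S$ vanishes at the vector equal to $\xi$ on $S$ and zero elsewhere. This proves (b). ∎
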